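# Age–Memory Trade-off in Read-Copy-Update with a Hard Cap on Copies

Claude

*Autonomous unpublished manuscript*

**Abstract**—Read-Copy-Update (RCU) supplies readers with fresh data by retaining every copy that is still being read, but a device has room for only a fixed number $K$ of such copies. This paper bounds the least average age attainable under this cap by any causal policy. Read requests are Poisson and never wait or abort. Read times are i.i.d., unknown on arrival, and have any distribution with finite mean. The answer is governed by $a_k$, the mean elapsed time of the $k$th oldest read in progress. For $K\ge3$, every load and every $\epsilon\in(0,1)$, the age caused by the cap lies between absolute multiples of $\epsilon^2a_{\lfloor(1+\epsilon)K\rfloor}/K$ and $\epsilon^{-2}a_{\lceil(1-\epsilon)K\rceil}/K$. It also lies between absolute multiples of $a_K/K^3$ and $a_K$, so it is finite exactly when $a_K$ is. One policy, which knows neither the load nor the distribution, attains both upper bounds. It sometimes hands out an older copy on purpose, and this is necessary. For a range of Pareto read times its age is polynomial in the load, whereas every policy that hands out $K$ copies in order, as RCU does, has exponentially large age.

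## I. Introduction

A process that reads a large shared object, such as a map or a model, needs the object to stay unchanged until the read ends. Read-Copy-Update (RCU) [2] provides this without blocking: new data goes into a new copy, and old copies survive until their readers leave. Freshness is therefore paid for in memory.

Ramani, Chen and Yates studied the age of information under RCU in [3] and quantified its memory cost in [1]. With exponential $(\alpha)$ write times, rate $\lambda$ Poisson reads and exponential $(\mu)$ read times, they found average age $2/\alpha$ and an average footprint of at most $1+\lambda/\mu$ copies. That analysis concerns one writer, and it explicitly sets aside the limit imposed by physical memory. It leaves open how fresh the reads can be when only $K$ copies fit, and how those copies should be managed.

Bounded versioning has a longer history elsewhere. Wait-free registers [4] and precise multiversion garbage collection [5] keep reads current by letting storage grow with the number of readers. The closest model to ours is dynamic finite versioning [6], in which database queries share a fixed number of snapshots. Merchant, Wu, Yu and Chen [7] evaluated its storage cost and obsolescence by a renewal approximation and by simulation, with asymptotic formulas for two snapshots. We know of no earlier lower bound on age that covers all policies for a given cap, nor of a policy proved to approach such a bound.

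For Poisson requests and i.i.d. read times with finite mean, we make three contributions:

1. We bound the age of every causal policy from below in terms of the oldest reads in progress.
2. For $K\ge3$, we give a policy that needs no workload statistics. It is within a constant factor of optimal when given a constant fraction more memory, and within a factor $O(K^3)$ with the same memory. This yields the exact condition for finite age.
3. We show that the basic rule of RCU, that a reader receives the current copy, can cost a factor exponential in the load, however the writer is controlled.

### A. Overview of RCU under a Cap

A cap causes two difficulties, and our policy has one mechanism for each.

*Pacing.* A writer that publishes whenever it can may use all $K$ copies in a burst and then stall. Spacing out new versions is a familiar remedy. We show that the spacing can be set from the stalls observed so far.

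*Draining.* Suppose that $K-1$ copies are held by very long reads. RCU sends every arrival to the remaining copy, which at high load almost never empties and so cannot be replaced. We briefly divert arrivals to an older copy so that the newest one can empty. The cost of a diversion is matched to the cost already incurred, as in rent-or-buy algorithms [8].

## II. System Model and Main Results

We keep the writer of [1]. It performs back-to-back writes with i.i.d. exponential $(\alpha)$ durations, in steady state and independently of the readers. The latest completed update then has mean age $2/\alpha$ [1, Theorem 1(c)]. Instantaneous writes, $\alpha=\infty$, are allowed.

Readers arrive at the times $t_1<t_2<\cdots$ of a rate $\lambda$ Poisson process on $(0,\infty)$. Reader $i$ is *in progress* at times $t\in[t_i,t_i+X_i)$, with *elapsed time* $t-t_i$. The read times $X_i>0$ are i.i.d. with finite mean $1/\mu$, and the load is $\rho=\lambda/\mu$. Readers never wait, abort or change copies. Hence the set of readers in progress does not depend on the policy.

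An arriving reader either *joins* an existing copy or *opens* a new copy holding a completed update. A copy is released when its last reader finishes. At most $K$ copies may exist at any time. The cap thus applies to the read-locked updates, which are called active in [1]. We do not count the write in progress or unlocked updates, of which our policies need only the latest.

A *policy* makes each choice from the past and from independent randomization. It does not know the read time of the arriving reader. A policy is *monotone* if no reader is given a copy opened earlier than the copy of a preceding reader. RCU is monotone under any rule for delaying or skipping publications, since all readers follow one pointer.

The *lag* $s_i$ of reader $i$ is the time from the opening of its copy to $t_i$. The average lag is

$$D=\limsup_{T\to\infty}\frac1{\lambda T}\,\mathrm E\sum_{t_i\le T}s_i .$$

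The average age $\Delta$ is defined likewise, with $s_i$ replaced by the age at time $t_i$ of the update that reader $i$ receives. Let $D^*(K)$ and $\Delta^*(K)$ be the infima over all policies. Then

$$\max\{2/\alpha,\;D^*(K)\}\le\Delta^*(K)\le 2/\alpha+D^*(K).\tag{1}$$

The lower bound holds because a reader's age is at least its lag, and at least the age of the latest completed update. For the upper bound, a policy that ignores the writer and opens each copy with the latest update has $\Delta=2/\alpha+D$. A policy that observes the writer can observe an independent simulation instead, with the same $D$. It therefore suffices to study lag.

Define

$$\nu(x)=\lambda\,\mathrm P[X>x],\qquad G(x)=\int_x^\infty\nu(y)\,dy,\qquad \pi_k(g)=\mathrm P[\mathrm{Poisson}(g)\ge k].$$

We use three standard facts; see [9] for the first two and [10] for the third.

- **(F1)** At time $t$, the elapsed times of the readers in progress form a Poisson process of intensity $\nu$ on $(0,t)$. A reader arriving at $t$ sees the past with its unconditioned distribution.
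- **(F2)** Given $t_i$ and $s_i$, the read time $X_i$ has its original distribution, and the later readers form an independent copy of the reader process started at $t_i$.
- **(F3)** $\pi_k(k)\ge1/2$ for every integer $k\ge1$.

Let $A_k(t)$ be the $k$th largest elapsed time at $t$, or $0$ if fewer than $k$ readers are in progress. Let $A_k$ be the corresponding point of a Poisson process of intensity $\nu$ on $(0,\infty)$. By (F1), the sequence $(A_k)_k$ stochastically dominates $(A_k(t))_k$. Our results are stated in terms of

$$a_k=\mathrm E[A_k]=\int_0^\infty\pi_k(G(x))\,dx\in(0,\infty].\tag{2}$$

Let $\xi(g)=\sup\{x\ge0:G(x)>g\}$, with $\sup\emptyset=0$. If $\Gamma_1<\Gamma_2<\cdots$ is a unit rate Poisson process, we may take $A_k=\xi(\Gamma_k)$ for all $k$. With (F3), this gives

$$a_k=\mathrm E[\xi(\Gamma_k)]\ge\xi(k)/2.\tag{3}$$

### A. The Pace-and-Drain Policy

The memory is *full* when $K$ copies exist. A full period starts when a copy is opened and ends at the next release. Let $B(t)$ be the time since the current full period began, with $B(t)=0$ when the memory is not full. Put

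$$V(t)=\int_0^tB(u)\,du,\qquad \sigma(t)=V(t)/t .$$

**Pace.** Suppose the memory is not full when a reader arrives at time $t$. If the newest existing copy was opened less than $\sigma(t)$ ago, the reader joins it. Otherwise the reader opens a copy.

**Drain.** In a full period, let $\tau>\tau'$ be the opening times of the two newest copies, so that the period began at $\tau$. For each dyadic number $x=2^j$, $j\in\mathbb Z$, *phase $x$* is the interval $[\tau+x,\tau+2x)$. For this phase, set

$$b=\tau+x-\tau',\qquad h=\frac{x^2}{16b}\le\frac x{16},\tag{4}$$

and draw $W$ uniformly and independently from $[\tau+3x/2,\tau+2x]$. While the period lasts, readers arriving in the *drain window* $[W-h,W)$ join the second newest copy. All other readers join the newest copy.

We write $D_{\rm PD}(K)$ for the average lag of this policy.

### B. Main Results

**Theorem 1.** *For every $\lambda>0$ and every read time distribution with finite mean:*

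*(a) For all integers $n\ge K\ge1$,*
$$D^*(K)\ge\frac{(n-K+1)^2}{32\,n^3}\,a_n .$$

*(b) There is an absolute constant $C$ such that, for all $K\ge3$,*
$$D_{\rm PD}(K)\le C\,a_K .$$

*(c) For all integers $1\le k\le K-8$,*
$$D_{\rm PD}(K)\le\frac{57K}{(K-k)^2}\,a_k .$$

**Corollary 1.** *There is an absolute constant $C'$ such that, for $K\ge3$ and $0<\epsilon<1$:*

*(a) The optimal trade-off satisfies*
$$\frac{\epsilon^2}{256}\,\frac{a_{\lfloor(1+\epsilon)K\rfloor}}{K}\le D^*(K)\le D_{\rm PD}(K)\le\frac{C'}{\epsilon^2}\,\frac{a_{\lceil(1-\epsilon)K\rceil}}{K}.$$

*(b) $D_{\rm PD}(K)\le C'K^3D^*(K)$ and $D_{\rm PD}(K+2\lceil\epsilon K\rceil)\le C'\epsilon^{-4}D^*(K)$.*

*(c) Finite average age is attainable with $K$ copies if and only if $\int_0^\infty G(x)^K\,dx<\infty$. This condition does not depend on $\lambda$.*

Theorem 1(b) is false for $K=2$, even with $D^*$ in place of $D_{\rm PD}$; a counterexample is in the Appendix. The next theorem shows that no monotone policy can replace pace-and-drain in it. We call the read times *Pareto $(\gamma)$*, for $\gamma>0$, if $\mathrm P[X>x]=x^{-1-1/\gamma}$ for $x\ge1$.

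**Theorem 2.** *Fix $K\ge3$ and Pareto $(\gamma)$ read times with $K-1<\gamma<K$. As $\lambda\to\infty$, with constants depending only on $K$ and $\gamma$:*

*(a) Both $D^*(K)$ and $D_{\rm PD}(K)$ are $\Theta(\lambda^\gamma)$.*

*(b) Every monotone policy with $K$ copies has $D=\Omega(e^{\kappa\lambda})$, where $\kappa=1-(K-1)/\gamma>0$.*

## III. Proof of Theorem 1

### A. Proof of Theorem 1(a)

Readers that arrived far apart can share a copy only if one of them has a large lag. The policy cannot confine large lags to the readers that will stay long, because it does not know who they are.

Given $\delta>0$, call a reader *late* if its lag exceeds $\delta$, and call two readers *close* if they arrived within $\delta$ of each other. Two readers that share a copy and are not late must be close. Let $L_T(\delta)$ be the expected number of late readers arriving by time $T$, so that

$$\mathrm E\sum_{t_i\le T}s_i=\int_0^\infty L_T(\delta)\,d\delta.\tag{5}$$

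**Lemma 1.** *Fix $n\ge1$ and $0<x<H$, and let $g=\min\{n,G(x)-G(H)\}$. Each reader arriving after time $H$ can mark some of the readers then in progress, using only their elapsed times and coin flips unseen by the policy, so that:*

*(i) It marks a Poisson $(g)$ number of readers, all with elapsed times in $[x/2,H]$.*

*(ii) If it marks at least $n$, let its sample be $n$ of them chosen uniformly. Given that it has a sample, the expected number of close pairs in the sample is at most $2n^2\delta/x$.*

*(iii) Given $t_i$ and $s_i$, reader $i$ is marked at most $g$ times in expectation.*

The proof is a thinning argument and is given in the Appendix.

Let $m=n-K+1$ and $\delta=mx/(4n^2)\le x/4$. Consider a reader $j$ that has a sample. Together with its sample, it forms a group of $n+1$ readers in progress on at most $K$ copies. A copy holding $r\ge1$ members that are not late contains at least $r-1$ close pairs. Hence, within the group,

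$$\#\{\text{late readers}\}\ge m-\#\{\text{close pairs}\}.$$

By (i), reader $j$ is not close to any member of its sample. By (ii), the expected number of late members is therefore at least $m/2$.

Now sum over the readers $j$ arriving in $[H,T]$. By (iii), a late reader is counted at most $1+g\le2n$ times in expectation. Thus

$$2n\,L_T(\delta)\ge\lambda(T-H)\,\frac m2\,\pi_n(g).$$

By (F3), $\pi_n(g)\ge\frac12\pi_n(G(x)-G(H))$. We substitute this into (5), with $d\delta=m\,dx/(4n^2)$, and let $T\to\infty$:

$$D\ge\frac{m^2}{32n^3}\int_0^H\pi_n(G(x)-G(H))\,dx .$$

As $H\to\infty$, the integral increases to $a_n$ by (2). ∎

### B. Proof of Theorem 1(b)

Fix a horizon $T$, and let $R$ denote the length of a full period truncated at $T$. Then $V(T)=\sum R^2/2$, summed over full periods. Sums over $x$ below range over dyadic numbers, for which

$$R^2/3\le\sum_{x<R}x^2\le 4R^2/3.\tag{6}$$

*Reduction to $V$.* Let $S(t)$ be the lag that a reader arriving at $t$ would receive. When the memory is not full, $S(t)\le\sigma(t)$. When it is full, $S(t)=B(t)$, except that a drain window adds $\tau-\tau'\le b$. A window therefore adds at most $hb=x^2/16$ to $\int S$. By (6), the windows of one period add at most $R^2/12$. By (F1),

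$$\frac1\lambda\mathrm E\sum_{t_i\le T}s_i=\mathrm E\int_0^TS(t)\,dt\le\int_0^T\frac{\mathrm E[V(t)]}t\,dt+\frac76\mathrm E[V(T)].\tag{7}$$

Put $v(T)=\sup_{0<t\le T}\mathrm E[V(t)]/t$, which is at most $T/2$. The right side of (7) is at most $\frac{13}6Tv(T)$, and (7) also gives

$$D_{\rm PD}(K)\le\frac{13}6\limsup_{T\to\infty}\frac{\mathrm E[V(T)]}T.\tag{8}$$

*Bounding the full periods.* The difficulty is that diverted readers may keep an old copy locked after its original readers have left. We account for this by a term that depends on the lags themselves.

Write $y_i=t-t_i$ for a reader in progress at $t$. Call it *isolated* if no reader in progress has elapsed time in $[y_i/2,y_i)$. With $M=2^{24}$, define

$$Z(t)=\sum_{i\text{ isolated at }t}\sqrt{y_is_i}\;\mathbf 1\{y_i\le s_i\},$$

$$\Psi(t)=MA_K(t)+6\sqrt{A_{K-1}(t)A_K(t)}+\frac8{\sqrt M}Z(t).$$

**Lemma 2.** $\mathrm E[V(T)]\le48\,\mathrm E\int_0^T\Psi(t)\,dt$.

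*Proof.* Consider phase $x$ of a full period with $R>x$. Let $\theta$ be the first time at which one of the $K-1$ older copies has lost all the readers it held at time $\tau+x$. Define

$$\mathcal F=\{t\in[\tau+3x/2,\tau+2x]:\ t<\min(\theta,T),\ A_K(t)\ge h\}.$$

The event $R>x$, the numbers $\tau,h,\theta$ and the set $\mathcal F$ are determined by the whole reader process and the draws of earlier phases. Given these, $W$ is still uniform on an interval of length $x/2$.

We first show that

$$\Psi(t)\ge x\quad\text{for every }t\in\mathcal F,\tag{9}$$

whatever the policy does after $\tau+x$. We may assume $A_K(t)<x/M$, since otherwise the first term of $\Psi$ suffices. As $t<\theta$, each older copy has a reader in progress that arrived by $\tau+x$. These $K-1$ readers have elapsed times at least $x/2>A_K(t)$, so they are the $K-1$ oldest.

Let $i$ be the youngest of them. Then $y_i=A_{K-1}(t)\ge x/2$, and $i$ is isolated because $A_K(t)<x/4\le y_i/2$. Its copy was opened no later than $\tau'$, so $y_i+s_i\ge b$. By (4),

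$$x^2=16hb\le32A_K(t)\max\{y_i,s_i\}.$$

If $s_i\le y_i$, then $x\le6\sqrt{A_{K-1}(t)A_K(t)}$. If $s_i>y_i$, then $A_K(t)<2y_i/M$ gives $x^2\le64y_is_i/M$, so $x\le8Z(t)/\sqrt M$. This proves (9).

Now suppose $R>2x$, so the period is still running at $W<T$. The older copies receive no readers between $\tau+x$ and $W-h$, and none has been released. Hence $\theta\ge W-h$. The newest copy receives no readers in the window, so at time $W$ it almost surely holds a reader with elapsed time at least $h$. If $W<\theta$, the older copies supply $K-1$ more such readers, and then $W\in\mathcal F$.

Thus $R>2x$ requires $W\in[\theta,\theta+h]\cup\mathcal F$. By (4), this has conditional probability at most $1/8+2|\mathcal F|/x$, where $|\cdot|$ denotes length.

Let $f_x$ be the expected number of full periods with $R>x$. These periods start more than $x$ apart, so their sets $\mathcal F$ for phase $x$ are disjoint. By (9),

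$$f_{2x}\le\frac{f_x}8+\frac2x\,\mathrm E\big|\{t\le T:\Psi(t)\ge x\}\big|.$$

Let $Q=\sum_xx^2f_x$, which is at most $4T^2/3$ by (6). Multiply the last inequality by $x^2$ and sum over $x$. Since $\sum_{x\le\Psi}x\le2\Psi$,

$$\frac Q4\le\frac Q8+4\,\mathrm E\int_0^T\Psi(t)\,dt .$$

Hence $Q\le32\,\mathrm E\int_0^T\Psi$. By (6), $\mathrm E[V(T)]\le3Q/2$, which proves the lemma. ∎

The middle term of $\Psi$ is controlled by the following inequality, proved in the Appendix. It holds even when $a_{K-1}=\infty$, and it is the reason for requiring $K\ge3$.

**Lemma 3.** *For $K\ge3$, $\ \mathrm E\sqrt{A_{K-1}A_K}\le\frac{2(K-1)}{K-2}\,a_K\le4a_K$.*

*Closing the bound.* By (F2), given $t_i$ and $s_i$, reader $i$ is in progress and isolated at time $t_i+y$ with probability

$$\frac{\nu(y)}\lambda\exp\Big(-\int_{y/2}^y\nu(u)\,du\Big)\le\frac{\nu(y)}\lambda e^{-y\nu(y)/2}\le\frac2{e\lambda y}.$$

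Here we used that $\nu$ is nonincreasing and that $ze^{-z}\le1/e$. With (7), it follows that

$$\mathrm E\int_0^TZ(t)\,dt\le\mathrm E\sum_{t_i\le T}\int_0^{s_i}\frac{2\sqrt{ys_i}}{e\lambda y}\,dy=\frac4{e\lambda}\mathrm E\sum_{t_i\le T}s_i\le4Tv(T).$$

Lemmas 2 and 3 and stochastic domination now yield

$$\frac{\mathrm E[V(T)]}T\le48(M+24)a_K+\frac{1536}{\sqrt M}v(T)=48(M+24)a_K+\frac38v(T).$$

This holds for every horizon, and $v$ is finite and nondecreasing. Hence $v(T)\le77(M+24)a_K$ for all $T$, and (8) completes the proof. ∎

### C. Proof of Theorem 1(c)

Assume $a_k<\infty$, and set

$$m=K-k\ge8,\quad r=\lfloor m/2\rfloor\ge m/3,\quad q=m-r-2\ge m/4,\quad y=2a_k .$$

Suppose the memory is full at $t$, with copies opened at $\tau_1>\cdots>\tau_K$. Readers only ever join one of the two newest copies. So for $j\ge3$, every reader of copy $j$ arrived before $\tau_{j-2}$. There are $k+r$ copies with $j\ge q+3$, and therefore

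$$A_{k+r}(t)\ge t-\tau_{q+1}\ge B(t).\tag{10}$$

Let $u$ be the last time in $[0,T]$ at which $V(u)\le yu/q$. Then $\sigma>y/q$ on $(u,T]$. We claim that if the memory is full at a time $t\in(u+y,T]$, then $A_{k+r}(t)>y$. Otherwise (10) gives $\tau_{q+1}\ge t-y>u$. The pacing rule then gives $\tau_j-\tau_{j+1}\ge\sigma(\tau_j)>y/q$ for $1\le j\le q$. Summing yields $t-\tau_{q+1}>y$, a contradiction.

Splitting the integral $V(T)$ at $u$ and $u+y$ and using (10), we obtain

$$V(T)\le\frac{yT}q+y^2+\int_0^TA_{k+r}(t)\,\mathbf 1\{A_{k+r}(t)>y\}\,dt.\tag{11}$$

For $x\ge y$, Markov's inequality gives $\pi_k(G(x))=\mathrm P[A_k>x]\le1/2$. Since $\pi_k$ is strictly increasing, (F3) implies $G(x)\le k$. For $g\le k\le i$, the ratio of the Poisson $(g)$ probabilities of $i+r$ and $i$ is

$$\prod_{l=1}^r\frac g{i+l}\le\prod_{l=1}^r\Big(1+\frac lk\Big)^{-1}\le\frac{2k}{r^2}.$$

Thus $\mathrm P[A_{k+r}>x]\le(2k/r^2)\,\mathrm P[A_k>x]$ for all $x\ge y$, and so

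$$\mathrm E[A_{k+r}\mathbf 1\{A_{k+r}>y\}]\le2ka_k/r^2.$$

By (11) and stochastic domination,

$$\limsup_{T\to\infty}\frac{\mathrm E[V(T)]}T\le\frac{8a_k}m+\frac{18Ka_k}{m^2}\le\frac{26Ka_k}{m^2}.$$

The claim follows from (8). ∎

### D. Proof of Corollary 1

The sequence $a_k$ is nonincreasing, and $K/(K-k)^2\ge1/7$ when $1\le K-k\le7$. So Theorem 1(b) and (c) give, with $C_1=\max\{57,7C\}$,

$$D_{\rm PD}(K)\le \frac{C_1Ka_k}{(K-k)^2},\qquad 1\le k<K.\tag{12}$$

For the lower bound in (a), take $n=\lfloor(1+\epsilon)K\rfloor$ in Theorem 1(a). Then $n-K+1\ge\epsilon K$ and $n\le2K$. For the upper bound, take $k=\lceil(1-\epsilon)K\rceil$. If $\epsilon K\ge1$, then $K-k\ge\epsilon K/2$ and (12) applies. Otherwise $k=K$ and $\epsilon^2K<1$, and Theorem 1(b) applies.

The first claim of (b) follows from Theorem 1(b) and Theorem 1(a) with $n=K$. For the second, let $m=\lceil\epsilon K\rceil$. By (12) and Theorem 1(a) with $n=K+m$,

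$$D_{\rm PD}(K+2m)\le\frac{C_1(K+2m)}{m^2}a_{K+m}\le32C_1\Big(\frac{K+2m}m\Big)^4D^*(K),$$

and $(K+2m)/m\le3/\epsilon$.

For (c), Theorem 1 and (1) show that $\Delta^*(K)<\infty$ exactly when $a_K<\infty$. Since $G\le\rho$, we have $e^{-\rho}G^K/K!\le\pi_K(G)\le G^K/K!$, and (2) gives the stated condition. ∎

## IV. Proof of Theorem 2

### A. Proof of Theorem 2(a)

For Pareto $(\gamma)$ read times, $G(x)\le\lambda\gamma x^{-1/\gamma}$, with equality for $x\ge1$. Hence $\xi(g)\le(\lambda\gamma/g)^\gamma$, with equality for $g\le\lambda\gamma$. Also $\mathrm E[\Gamma_k^{-\gamma}]=O(k^{-\gamma})$ over the integers $k>\gamma$. By (3),

$$a_k=\Theta\big((\lambda/k)^\gamma\big),\qquad\gamma<k\le\lambda\gamma,\tag{13}$$

with constants depending only on $\gamma$. Theorem 1(a) with $n=K$ and Theorem 1(b) finish the proof. ∎

### B. Proof of Theorem 2(b)

Apply Lemma 1 with

$$n=K-1,\qquad x=e^\lambda/\lambda,\qquad H=2x,\qquad\delta=x/(8n^2).$$

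Take $\lambda\ge1$ large enough that $x\ge8$ and $G(x)\le1$. Then

$$g=\lambda\gamma(1-2^{-1/\gamma})x^{-1/\gamma}\le1.$$

For a reader $j$ arriving at $t\ge H$, let $J=(t-3x/8,\,t-3x/8+1/\lambda]$, and consider three events.

1. Reader $j$ has a sample with no close pair. By Lemma 1, this has probability at least $\frac34\pi_n(g)$.
2. Some reader arrives in $J$. This has probability $1-1/e$.
3. Every arrival in $[t-\delta,t]$, including $j$, is preceded by another arrival less than one time unit earlier. This fails with probability at most $(1+\lambda\delta)e^{-\lambda}\le1/2$.

The events concern readers arriving in the disjoint intervals $[t-2x,t-x/2]$, $J$ and $(t-x/4,t)$. They are therefore independent, and all three hold with probability at least $\pi_n(g)/5$.

We claim that when they hold, there is a late reader among $j$, its sample and the arrivals in $J$. Suppose not. Then the copy of $j$ was opened at an arrival time $u\in[t-\delta,t]$. At time $u$, the sample holds $K-1$ distinct copies, all opened by $t-x/2$.

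Some reader $i$ arrived in $(u-1,u)$, and it is still in progress at $u$ because read times are at least $1$. It arrived after a reader in $J$, whose copy was opened after $t-3x/8-\delta\ge t-x/2$. By monotonicity, the copy of $i$ was opened in $(t-x/2,u)$. Counting the copy opened at $u$, there are $K+1$ copies at that time. This contradiction proves the claim.

Sum over the readers $j$ arriving in $[H,T]$. A late reader is counted at most once as $j$. By Lemma 1(iii) and (F2), it is counted in expectation at most once in a sample and at most once in an interval $J$. Hence

$$3L_T(\delta)\ge\lambda(T-H)\pi_n(g)/5 .$$

Since $\pi_n(g)\ge g^n/(e\,n!)$,

$$D\ge\frac{\delta\,\pi_n(g)}{15}=\Omega\big(\lambda^{K-1}x^{\kappa}\big)=\Omega\big(\lambda^{K-1-\kappa}e^{\kappa\lambda}\big).$$

As $K-1>\kappa$, the theorem follows. ∎

## V. Evaluation and Discussion

For $K\ge3$, Theorem 1(a) and (12) give

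$$\frac{a_{2K}}{256K}\le D^*(K)\le D_{\rm PD}(K)\le\frac{9C_1\,a_{\lceil K/2\rceil}}K.\tag{14}$$

Whenever $a_{\lceil K/2\rceil}$ and $a_{2K}$ are comparable, the product of memory and optimal lag is therefore of order $a_K$. Pace-and-drain is then within a constant factor of optimal with no extra memory.

*Exponential reads.* In the memoryless model of [1], $\xi(g)=\mu^{-1}\ln(\rho/g)$ for $g\le\rho$. By (3), Jensen's inequality and $\mathrm E[1/\Gamma_k]=1/(k-1)$,

$$\frac{\ln(\rho/k)}{2\mu}\le a_k\le\frac1\mu\ln\Big(1+\frac\rho{k-1}\Big),\qquad 2\le k\le\rho.$$

Then (1) and (14) give, with absolute constants,

$$\Delta^*(K)=\Theta\Big(\frac1\alpha+\frac{\ln(\rho/K)}{\mu K}\Big),\qquad3\le K\le\rho/4 .$$

In this range, raising the write rate beyond order $\mu K/\ln(\rho/K)$ improves the optimal age by at most a constant factor.

*Pareto reads.* For $K\ge3$, Corollary 1(c) shows that finite age is attainable exactly when $K>\gamma$. If also $K\le\lambda\gamma/2$, then

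$$D^*(K)=\Theta\big(\lambda^\gamma/K^{\gamma+1}\big),$$

with constants depending only on $\gamma$. This follows from (13) and (14), using Theorem 1(b) for the upper bound when $K\le2\gamma$.

*Average footprint and hard caps.* Uncapped RCU has average footprint at most $1+\rho$ for every read time distribution, since each active update has a reader. That bound does not tell us how much memory to install. If $\mathrm P[X>x]=1/(x\ln^2x)$ for large $x$, then $\rho$ is finite but every $a_K$ is infinite. By Theorem 1(a), every finite cap then gives infinite average age at every load.

The condition in Corollary 1(c) says that the minimum of $K$ independent residual read times has finite mean. Similar conditions govern delay moments in multiserver queues, where several long jobs must block servers together [11], [12].

*The cost of order.* The loss in Theorem 2 can be repaired with one more copy. With $K+1$ copies, open a copy whenever possible and otherwise join the newest. This policy is monotone. When its memory is full, the $K$ older copies hold readers that arrived before the newest copy was opened. The lag is therefore at most $A_K(t)$, and $D\le a_K$. In the setting of Theorem 2, an application that needs reads to see updates in order thus needs exactly one more copy to keep its age polynomial in the load.

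## VI. Conclusion

For Poisson requests, i.i.d. read times and a cap of $K\ge3$ read-locked copies, the oldest reads in progress determine the attainable age. They fix the optimal trade-off up to a factor $1+\epsilon$ in memory and a factor polynomial in $1/\epsilon$ in age, and they determine exactly when finite age is possible. Pace-and-drain attains these bounds without workload statistics. Under heavy tails, it can be exponentially fresher than every version of RCU with the same cap.

The constant $C$ produced by our proof is very large, and we have not tried to optimize it. We also do not claim that the factor $K^3$ in Corollary 1(b) is tight. It remains open whether some policy without workload statistics is within an absolute factor of optimal for every distribution, using exactly the same number of copies.

## Appendix

### A. Proof of Lemma 1

If $g=0$, mark nobody. Otherwise we construct a function $\varphi$ supported in $[x/2,H]$ with

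$$0\le\varphi\le\min\{\nu,\,2g/x\},\qquad\int\varphi=g.$$

If $\nu(x)\ge2g/x$, take $\varphi=2g/x$ on $[x/2,x]$. If not, take $\varphi=g\nu/(G(x)-G(H))$ on $[x,H]$. In both cases the bounds hold because $\nu$ is nonincreasing.

An arriving reader marks each reader of elapsed time $y$ independently with probability $\varphi(y)/\nu(y)$. By (F1), the marked elapsed times form a Poisson process of intensity $\varphi$, which gives (i).

The elapsed times in a sample are then i.i.d. with density $\varphi/g\le2/x$. Each of the $\binom n2$ pairs is close with probability at most $4\delta/x$, which gives (ii).

By (F2), given $t_i$ and $s_i$, the expected number of marks on reader $i$ is at most

$$\int\lambda\,\mathrm P[X>y]\,\frac{\varphi(y)}{\nu(y)}\,dy=g,$$

which gives (iii). ∎

### B. Proof of Lemma 3

We adapt the scaling proof of Hardy's inequality [13]. The ratio $\Gamma_{K-1}/\Gamma_K$ is independent of $\Gamma_K$ and has density $(K-1)u^{K-2}$ on $(0,1)$. For fixed $u\in(0,1)$, a change of variables gives

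$$\mathrm E[\xi(u\Gamma_K)]=u^{-K}\int_0^\infty\xi(g)\frac{g^{K-1}e^{-g/u}}{(K-1)!}\,dg\le u^{-K}a_K .$$

By the Cauchy–Schwarz inequality, $\mathrm E\sqrt{\xi(u\Gamma_K)\,\xi(\Gamma_K)}\le u^{-K/2}a_K$. Hence

$$\mathrm E\sqrt{A_{K-1}A_K}\le a_K(K-1)\int_0^1u^{K/2-2}\,du=\frac{2(K-1)}{K-2}\,a_K .$$

This proves the lemma. ∎

### C. Failure of Theorem 1(b) for Two Copies

Superpose two independent Poisson streams. *Long* reads have rate $1$ and tail $x^{-3/2}/\ln(ex)$ for $x\ge1$. *Unit* reads have rate $\lambda-1$ and length $1$. For $x\ge1$, $G(x)$ does not depend on $\lambda$, and $G(x)\sim2x^{-1/2}/\ln x$ as $x\to\infty$. Therefore $a_2\le1+\frac12\int_1^\infty G^2$ is bounded in $\lambda$. We show that $D^*(2)\to\infty$ as $\lambda\to\infty$.

Let $Y(t)$ be the largest value of $\min\{\text{elapsed time},\text{remaining time}\}$ among the long reads in progress, or $0$ if there are none. The function $Y$ is 1-Lipschitz, and $\mathrm P[Y(t)>x]\to1-e^{-G(2x)}$ as $t\to\infty$, for $x\ge1$. Since $\int_1^\infty x^{-1/2}G(2x)\,dx=\infty$, the quantity

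$$c_H=\lim_{t\to\infty}\mathrm E\sqrt{\min\{Y(t),H\}}$$

tends to infinity with $H$.

Fix $H\ge16$ and split time into consecutive blocks. A block starting at $t$ has length $w=\max\{1,\lfloor\sqrt{\min\{Y(t),H\}}\rfloor\}$. Throughout that block, $\sqrt{\min\{Y,H\}}\le3w$. Blocks in $[0,T]$ with $w<4$ contribute at most $3T$ to $\sum w^2$. So the blocks in $[0,T]$ with $w\ge4$ satisfy

$$\mathrm E\sum w^2\ge(c_H/3-3-o(1))\,T.$$

Consider such a block $[t,t+w]$. One long reader holds a copy throughout, and that copy was opened by $t-w^2$. There are two cases.

- A copy is opened at some $u\in[t+1,t+w]$. All arrivals in $(u-1,u)$ are still in progress at $u$, so they must hold the long reader's copy. Each has lag at least $w^2$.
- No copy is opened in $[t+1,t+w]$. Then every arrival in the second half of the block has lag at least $w/2-1\ge w/4$.

The blocks depend only on the long reads and have length at most $\sqrt H$. By the law of large numbers, for large $\lambda$ and with conditional probability at least $1/2$, every unit subinterval of a given block contains at least $\lambda/2$ arrivals. In either case the total lag in that block is then at least $\lambda w^2/24$. Thus

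$$\liminf_{\lambda\to\infty}D^*(2)\ge\frac{c_H/3-3}{48}$$

for every $H\ge16$, and the right side is unbounded in $H$. ∎
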